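# Generalization bounds for graph convolutional networks with a learned local spectral filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph convolutional network (GCN) analysed by Lv (2021), the filter is both a function of the Laplacian and a matrix supported on the edges and the diagonal. We ask how many filters meet both requirements, and what it costs to choose among them from data. On every bounded-degree graph, the dimension of this space of filters determines the Rademacher complexity of the network up to a logarithmic factor. On random regular graphs the dimension is two with high probability. Its maximum over bounded-degree graphs with at most $n$ nodes has the exact order $n\log\log n/\log n$. Consequently, the worst-case Rademacher complexity and minimax excess risk with $m$ labels both have order $\min\{1,\sqrt{n\log\log n/(m\log n)}\}$. The same worst-case orders hold for filters with any fixed number of hops.

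## 1 Introduction

Convolution on a graph has two standard descriptions. In the spectral one, a filter is a function $g(\mathbf L)$ of the Laplacian (Bruna et al., 2014). In the spatial one, a filter combines the features of nearby nodes. A polynomial of degree $K$ in $\mathbf L$ fits both descriptions, because it reaches at most $K$ hops (Hammond et al., 2011). This fact underlies the networks of Defferrard et al. (2016).

Generalization bounds for node prediction commonly fix the filter (Verma and Zhang, 2019; Esser et al., 2021) or learn the coefficients of a polynomial of prescribed degree (Tang and Liu, 2023; Chen et al., 2026). Martirosyan et al. (2026) give a recent analysis in the Fourier domain. Lv (2021) adopts a different hypothesis: $g$ is arbitrary, provided that $g(\mathbf L)$ vanishes off the edges and the diagonal. For each such filter with bounded eigenvalues, on a regular graph of bounded degree, Lv bounds the Rademacher complexity of the network by $O(m^{-1/2})$, whatever the size of the graph. The bound is then used to compare filter designs.

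This raises the question of which filters there are to choose from. If the hypothesis forced $g(\mathbf L)=a\mathbf I+b\mathbf L$, learning the filter would cost almost nothing. On the other hand, each of the two requirements alone can leave $n$ or more free parameters.

The closest earlier question that we know of is that of Segarra et al. (2017). They recover sparse matrices with prescribed eigenvectors and give a rank condition for uniqueness. To our knowledge, neither the largest possible dimension of the space of local spectral filters nor the cost of learning in it has been determined.

**Contributions.** We show that this dimension governs the Rademacher complexity of the network, and that its maximum on bounded-degree graphs is $\Theta(n\log\log n/\log n)$. Hence the size-independent bound fails, almost as badly as possible, once the filter is learned. Nevertheless, labelling a vanishing fraction of the nodes always suffices. The saving has an arithmetic cause: small pieces of an unweighted graph have only a limited supply of distinct eigenvalues. With real edge weights the dimension can be linear in $n$.

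Section 2 sets up the model and Section 3 states the results. Section 4 contains the proofs. Section 5 treats symmetric, random and weighted graphs, and Section 6 lists what remains open.

## 2 Problem Formulation

Let $\mathcal G$ be a simple undirected graph on a set $\mathcal V$ of $n$ nodes, with Laplacian $\mathbf L=\mathbf D-\mathbf A$. Adding self-connections does not change $\mathbf L$, and we do not count them in degrees. Write $\mathcal N_K(v)$ for the set of nodes within distance $K$ of $v$, and put $q_K=\max_v|\mathcal N_K(v)|$. The space of *local spectral filters* and its dimension are

$$
\mathcal S_K=\{g(\mathbf L):\ g:\mathbb R\to\mathbb R,\ \ [g(\mathbf L)]_{uv}=0\text{ whenever }u\notin\mathcal N_K(v)\},\qquad s_K=\dim\mathcal S_K .
$$

The filters admitted by Lv (2021) are those in $\mathcal S_1$. On a regular graph, the space is unchanged if $\mathbf L$ is replaced by the adjacency matrix or a normalized Laplacian.

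Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_v$, and let $\|\cdot\|$ denote the operator norm. We study GCNs with one hidden layer in which the filter is also a parameter:

$$
\mathcal F=\big\{\sigma\big(M\sigma(M\mathbf X\mathbf W)\mathbf w\big):\ M\in\mathcal S_K,\ \|M\|\le\Lambda,\ \|\mathbf W\|_F\le R,\ \|\mathbf w\|_2\le D\big\}\subset\mathbb R^n .
$$

For nodes $i_1,\dots,i_m$, with repetitions allowed, and independent uniform signs $\epsilon_t$, set

$$
\widehat{\mathcal R}(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t=1}^m\epsilon_tf_{i_t}\Big| .
$$

Let $\mathcal R_m(\mathcal G)$ be its supremum over all samples and all feature matrices with $\|\mathbf x_v\|_2\le B$.

In the semi-supervised problem, the learner knows $\mathcal G$ and $\mathbf X$. It receives $m$ independent pairs $(i_t,y_t)$ from an unknown law $\mathbb P$, under which the node is uniform and the label is bounded. The risk is $\mathcal E(f)=\mathbb E|y-f_i|$, and the minimax excess risk is

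$$
\mathcal M_m(\mathcal G)=\sup_{\mathbf X}\ \inf_{\hat f}\ \sup_{\mathbb P}\Big[\mathbb E\,\mathcal E(\hat f)-\inf_{f\in\mathcal F}\mathcal E(f)\Big].
$$

The estimator $\hat f$ need not belong to $\mathcal F$.

## 3 Main Results

We work under the following assumptions.

1. The activation $\sigma$ is the ReLU.
2. The features satisfy $\|\mathbf x_v\|_2\le B$, in any dimension.
3. The hidden layer has any fixed width of at least two.

Put $\Gamma=BDR\Lambda^2$. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For every graph and all $K,m\ge1$,*

$$
\frac{c\,\Gamma}{q_K\log(2n)}\min\Big\{1,\sqrt{\frac{s_K}{m}}\Big\}\ \le\ \mathcal R_m(\mathcal G)\ \le\ C\,\Gamma q_K\min\Big\{1,\sqrt{\frac{s_K}{m}}\Big\}.
$$

Thus $s_K$ measures the cost of learning the filter on each bounded-degree graph. Our main result determines how large it can be.

**Theorem 2.** *(a) If $n$ is sufficiently large in terms of $q_1$, then for every $K\ge 1$,*

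$$
s_K\le 3q_1q_K\,\frac{n\log\log n}{\log n}.
$$

*(b) For every sufficiently large $n$, there is a connected $7$-regular graph with between $n/2$ and $n$ nodes for which*

$$
s_1\ge c\,\frac{n\log\log n}{\log n}.
$$

Since $s_K\ge s_1$, the two parts match for every fixed $K$. By comparison, the polynomials of degree at most $K$ span at most $K+1$ dimensions.

In the worst case over graphs, the logarithmic gap in Theorem 1 can be closed, and the lower bound applies to every learning rule.

**Theorem 3.** *Fix $\Delta\ge7$ and $K\ge1$. For all sufficiently large $n$ and all $m\ge1$,*

$$
\max_{\mathcal G}\mathcal R_m(\mathcal G)\ \asymp\ \max_{\mathcal G}\mathcal M_m(\mathcal G)\ \asymp\ \Gamma\min\Big\{1,\sqrt{\frac{n\log\log n}{m\log n}}\Big\}.
$$

*The maxima are over connected graphs with at most $n$ nodes and degrees at most $\Delta$. The implied constants depend only on $\Delta$ and $K$.*

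For small $\varepsilon$, excess risk $\varepsilon\Gamma$ therefore takes $\Theta\big(n\log\log n/(\varepsilon^2\log n)\big)$ labels in the worst case. With the filter fixed in advance, $O(\varepsilon^{-2})$ labels suffice.

## 4 Proofs

The argument has three stages. We first relate the Rademacher complexity to $s_K$. Next we show that a large value of $s_K$ forces many eigenspaces to have small supports, and we count the eigenvalues available to them. Finally we build graphs that attain this count and derive the minimax bound from them. By homogeneity we take $B=D=R=\Lambda=1$.

**Proof of Theorem 1: upper bound**

Write $q=q_K$ and $s=s_K$. By positive homogeneity and the Cauchy–Schwarz inequality, $M\sigma(M\mathbf X\mathbf W)\mathbf w$ lies in the absolutely convex hull of the vectors

$$
\psi(M,\mathbf u)=M\sigma(M\mathbf X\mathbf u),\qquad \|\mathbf u\|_2\le1 .
$$

Each row of $M$ has Euclidean norm at most $1$ and at most $q$ nonzero entries. Hence $\|M\mathbf X\mathbf u\|_\infty\le\sqrt q$ and $\|\psi\|_\infty\le q$, which gives $\mathcal R_m\le q$.

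Let $\gamma_t$ be independent standard Gaussian variables. Since $\psi(0,0)=0$, the contraction principle and the comparison of Rademacher with Gaussian averages give

$$
m\widehat{\mathcal R}(\mathcal F)\le C\,\mathbb E\sup_{M,\mathbf u}\sum_t\gamma_t\psi_{i_t}(M,\mathbf u).\tag{4.1}
$$

These tools, and the Gaussian process inequalities used next, are in Ledoux and Talagrand (1991).

Put $E=M-M'$. To pass from $\psi(M,\mathbf u)$ to $\psi(M',\mathbf u')$, change the outer filter, then the inner filter, then the direction. This yields

$$
\tfrac13\big|\psi_i(M,\mathbf u)-\psi_i(M',\mathbf u')\big|^2\le q^2\|E_{i\cdot}\|_2^2+q\sum_{v\in\mathcal N_K(i)}\|E_{v\cdot}\|_2^2+\sum_{j\in\mathcal N_{2K}(i)}\langle\mathbf x_j,\mathbf u-\mathbf u'\rangle^2 .
$$

Sum over $i=i_1,\dots,i_m$. The first two terms give the squared increments of a Gaussian process linear in $M$, and they total at most $2mq^2\|E\|^2$. The unit ball of $\mathcal S_K$ has $\eta$-covering number at most $(3/\eta)^s$ for $\eta\le1$. Dudley's inequality therefore bounds the expected supremum of this process by $Cq\sqrt{ms}$.

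The third term gives the squared increments of $\sum_t\sum_{j\in\mathcal N_{2K}(i_t)}\gamma_{tj}\langle\mathbf x_j,\mathbf u\rangle$. Its expected supremum is at most $q\sqrt m$, because $|\mathcal N_{2K}(i)|\le q^2$. Take the two processes independent. The Sudakov–Fernique inequality then bounds (4.1) by $Cq\sqrt{ms}$. ∎

**Proof of Theorem 1: lower bound**

The entry functionals $E\mapsto E_e$, $e\in\mathcal V^2$, span the dual of $\mathcal S_K$. The theorem of Kiefer and Wolfowitz (1960) therefore gives a probability measure $\mu$ on $\mathcal V^2$ with the following property. The form $\langle E,F\rangle_\mu=\int E_eF_e\,d\mu(e)$ is an inner product on $\mathcal S_K$, and the elements $\Phi_e\in\mathcal S_K$ defined by $\langle\Phi_e,E\rangle_\mu=E_e$ satisfy $\|\Phi_e\|_\mu^2\le s$, with equality $\mu$-almost surely.

Draw $e_t=(i_t,j_t)$ independently from $\mu$ and set $Z=\sum_t\epsilon_t\Phi_{e_t}$. The Khintchine–Kahane inequality gives $\mathbb E\|Z\|_\mu\ge c\sqrt{ms}$. Each entry $Z_e=\sum_t\epsilon_t\langle\Phi_{e_t},\Phi_e\rangle_\mu$ is a sum of independent centred terms, each bounded by $s$ and of variance $\|\Phi_e\|_\mu^2\le s$. By Bernstein's inequality,

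$$
\mathbb E\|Z\|\le q\,\mathbb E\max_e|Z_e|\le Cq(\sqrt{ms}+s)\log(2n).
$$

Choose $E=Z/\|Z\|$, with $0/0=0$, and apply Cauchy–Schwarz:

$$
\mathbb E\sup_{E\in\mathcal S_K,\ \|E\|\le1}\sum_t\epsilon_tE_{i_tj_t}\ \ge\ \mathbb E\frac{\|Z\|_\mu^2}{\|Z\|}\ \ge\ \frac{(\mathbb E\|Z\|_\mu)^2}{\mathbb E\|Z\|}\ \ge\ \frac{c\,m\min\{1,\sqrt{s/m}\}}{q\log(2n)}.\tag{4.2}
$$

Now take scalar features $x$ uniform on $\{\pm1\}^n$. Replace $\epsilon_t$ by $\epsilon_tx_{j_t}$ and apply Jensen's inequality in $x$. This shows that $\mathbb E\sup_E\sum_t\epsilon_t(Ex)_{i_t}$ is at least the left side of (4.2).

With $\mathbf W=(1,-1)/\sqrt2$ and $\mathbf w=\pm(1,-1)^\top/\sqrt2$, the network outputs $\sigma(\pm\frac12M^2x)$. These two outputs differ by $\frac12M^2x$. The filters $M_\pm=(\mathbf I\pm E)/2$ are admissible and satisfy $M_+^2-M_-^2=E$. Thus $\frac12Ex$ is a signed sum of four members of $\mathcal F$, and the left side of (4.2) is at most $8m\mathcal R_m$. ∎

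**Proof of Theorem 2(a)**

For an eigenvalue $\lambda$ of $\mathbf L$, let $\Pi_\lambda$ be the orthogonal projector onto its eigenspace. Its *support* is $U_\lambda=\{v:\Pi_\lambda\mathbf e_v\ne0\}$. Every eigenvector for $\lambda$ vanishes outside $U_\lambda$.

**Lemma 1.** *There are $s_K$ distinct eigenvalues such that each node lies in at most $q_K$ of their supports.*

*Proof.* Write $M\in\mathcal S_K$ as $\sum_\lambda a_\lambda(M)\Pi_\lambda$. The functionals $a_\lambda$ span the dual of $\mathcal S_K$. Choose $s_K$ eigenvalues whose functionals form a basis.

Fix a node $v$. The subspace $\mathcal Z_v=\{M\in\mathcal S_K:M\mathbf e_v=0\}$ has codimension at most $q_K$. For $M\in\mathcal Z_v$ we have $0=\Pi_\lambda M\mathbf e_v=a_\lambda(M)\Pi_\lambda\mathbf e_v$. Hence $a_\lambda$ vanishes on $\mathcal Z_v$ whenever $v\in U_\lambda$. At most $q_K$ linearly independent functionals can vanish there. ∎

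The supports of these eigenvalues have total size at most $q_Kn$. Put $t=\lfloor\log n/(2q_1\log\log n)\rfloor$, so that $t\ge q_1$ for large $n$. At most $q_Kn/t$ of the chosen eigenvalues have support larger than $t$. Each of the others is an eigenvalue of a $t\times t$ principal submatrix of $\mathbf L$.

A row of such a submatrix has a diagonal entry in $\{0,\dots,q_1-1\}$, at most $q_1-1$ entries equal to $-1$, and zeros elsewhere. The number of possible matrices is therefore at most $(q_1t^{q_1-1})^t\le t^{q_1t}\le\sqrt n$. Since the chosen eigenvalues are distinct,

$$
s_K\le q_Kn/t+t\sqrt n,
$$

which proves the claim for large $n$. ∎

**Matrices with pairwise disjoint spectra**

To attain the count above, we need $k^{ck}$ sparse symmetric matrices of order $k$, no two of which share an eigenvalue. Abrams et al. (2022) obtain many distinct eigenvalues from non-symmetric matrices with a dense block, by reading entries off closed walks and then using irreducibility. We follow that outline, but need a different encoding for sparse symmetric matrices. Decoding from spectral moments is also central in Koval and Kwan (2023). The reduction modulo $5$ below adapts the classical proof that certain rotations generate a free group. The change of basis is the usual gauge transformation for a connection on a graph (see Kenyon, 2011).

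Let $r$ be a large power of two, and set

$$
k=r^4,\qquad h=(r^3-4r^2)/2,\qquad p=2h+1 .
$$

For a permutation matrix $P$ of order $r/2$, define

$$
T(P)=\begin{pmatrix}I&2P\\-2P^\top&I\end{pmatrix},\qquad\text{so that}\quad T(P)^\top T(P)=5I .
$$

Call $(P_1,\dots,P_h)$ *admissible* if each permutation $P_{l+1}P_l^\top$ has only cycles of odd length. Counting permutations of cycle type $(1,r/2-1)$ gives at least $((r/2-1)!)^h$ admissible sequences. The logarithm of this number is $(1+o(1))\,k\log k/16$, so there are at least $k^{k/20}$ of them.

To each admissible sequence we attach a weighted graph whose vertices are the *sites* $(i,t)$, with $1\le i\le r$ and $0\le t<r^3$. We also number the sites $1,\dots,k$ in lexicographic order. *Layer* $t$ consists of the sites with second coordinate $t$. The weighted adjacency matrix $H$ is symmetric with zero diagonal, and there are three kinds of edges.

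- **Spine.** Consecutively numbered sites are joined with weight $1$, except that the edge from $k-1$ to $k$ has weight $\sqrt2$.
- **Variable links.** For $1\le l\le h$, add edges of weight $\pm2$ so that the block of $H$ with rows in layer $2l+1$ and columns in layer $2l$ is $T(P_l)$.
- **Fixed links.** For $j<r$, join $(j,p+2r)$ to $(j+1,p+1)$, and join $(j,1)$ to $(j+1,0)$. Also join $(r,p+2r)$ to $(1,0)$. These edges have weight $2$.

Every site meets at most one link. All sites in layers $2,\dots,p$ meet one, and site $k$ meets none.

**Lemma 2.** *The characteristic polynomials of these matrices lie in $\mathbb Z[x]$, are irreducible over $\mathbb Q$, and are pairwise distinct.*

*Proof. Step 1: irreducibility.* Let $\chi_j$ be the characteristic polynomial of the leading $j\times j$ submatrix of $H$. Expansion at site $k$ gives

$$
\chi_k=x\chi_{k-1}-2\chi_{k-2}.
$$

For $j<k$, the polynomial $\chi_j$ has integer coefficients. It is congruent modulo $2$ to the characteristic polynomial $\pi_j$ of the path on $j$ vertices. Expansion at the middle vertex of a path gives $\pi_{2j+1}\equiv x\pi_j^2$. Since $k$ is a power of two, $\pi_{k-1}\equiv x^{k-1}$. Also $\pi_{k-2}(0)=\pm1$. Hence $\chi_k\equiv x^k\pmod 2$ and $\chi_k(0)\equiv2\pmod4$, and Eisenstein's criterion applies.

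*Step 2: the product $T(P_h)\cdots T(P_1)$ determines the sequence.* Modulo $5$,

$$
T(P)\equiv\begin{pmatrix}I\\-2P^\top\end{pmatrix}\begin{pmatrix}I&2P\end{pmatrix}.
$$

The top block row of the product is therefore congruent to $(Z\ \ 2ZP_1)$, where

$$
Z=(I+P_hP_{h-1}^\top)\cdots(I+P_2P_1^\top).
$$

If a permutation matrix $P$ has only odd cycles, then $\det(I+P)$ is a power of two. So $Z$ is invertible modulo $5$, and the product determines $P_1$. Cancel $T(P_1)$ over $\mathbb Q$ and repeat.

*Step 3: the spectrum of $H$ determines the product.* Put $Q=5^{-h/2}T(P_h)\cdots T(P_1)$. For $1\le t\le p$, call the edges between layers $t$ and $t+1$ *gap* $t$. The block of $H$ from layer $t$ to layer $t+1$ is $c_tO_t$, where $O_t$ is orthogonal, $c_t=1$ for odd $t$, and $c_t=\sqrt5$ for even $t$. Note that $Q=O_p\cdots O_1$.

We can move all dependence on the sequence into any one gap $t_0$. Change basis in layer $t$, for $1\le t\le p+1$, by

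$$
G_t=\begin{cases}O_{t-1}\cdots O_1,&t\le t_0,\\ O_{t-1}\cdots O_1Q^\top,&t>t_0.\end{cases}
$$

Here $G_1=G_{p+1}=I$, and layers $2,\dots,p$ meet only edges in the gaps. So nothing outside the gaps changes. The block of gap $t$ becomes $c_tG_{t+1}^\top O_tG_t$. This equals $c_tI$ for $t\ne t_0$ and $c_tQ$ for $t=t_0$. All edges outside gap $t_0$ now have positive weights that do not depend on the sequence.

Next consider the graph with all gaps deleted. Let $d_{ij}$ be the distance in it from $(j,p+1)$ to $(i,1)$. The fixed links lie on the single path

$$
(1,p+1),\dots,(1,p+2r),(2,p+1),\dots,(r,p+2r),(1,0),(1,1),(2,0),\dots,(r,1).
$$

The remaining edges form one pendant path and several detours, each of length $4r^2-2r-1$. A detour is longer than the whole displayed path. Hence

$$
d_{ij}=2r(r-j+1)+2i-1 .
$$

These $r^2$ numbers are distinct and smaller than $p$.

Fix $0\le a<p$ and expand $\operatorname{tr}H^{p+a}$ over closed walks. Group the walks by the vector $(n_1,\dots,n_p)$, where $n_t$ counts the crossings of gap $t$. If the weights in gap $t$ are multiplied by a variable $z_t$, the total weight of a group is the coefficient of $\prod_tz_t^{n_t}$ in the trace. It is therefore unchanged by the changes of basis above, and we may choose $t_0$ separately for each group.

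Since $\sum_tn_t<2p$, we can choose $t_0$ with $n_{t_0}\le1$. If $n_{t_0}=0$, the weight of the group does not depend on the sequence. If $n_{t_0}=1$, each walk uses exactly one edge of that gap, say between $(i,t_0)$ and $(j,t_0+1)$. Its weight is then a fixed positive multiple of $Q_{ji}$. The rest of the walk joins these two sites without using gap $t_0$, so the walk has length at least

$$
1+(p-t_0)+d_{ij}+(t_0-1)=p+d_{ij}.
$$

This length is attained by a walk with all $n_t=1$. Consequently

$$
\operatorname{tr}H^{p+a}=b_a+\sum_{(i,j):\,d_{ij}\le a}b_{aij}Q_{ji},
$$

where the coefficients do not depend on the sequence, and $b_{aij}>0$ when $a=d_{ij}$. Taking the $d_{ij}$ in increasing order recovers every entry of $Q$. With Step 2, this proves that the polynomials are distinct. ∎

**Proof of Theorem 2(b)**

Let $r$ be the least power of two for which $k=r^4$ satisfies $k^{k/20}\ge n$. Then $k\asymp\log n/\log\log n$. Put $N=2\lfloor n/(10k)\rfloor$, and choose distinct matrices $H_b$, $b\in\mathbb Z_N$, from Lemma 2. We realize them on invariant subspaces of one graph, using the classical device of equitable partitions (Godsil and Royle, 2001).

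*The graph.* *Module* $b$ has a *cell* $F_v$ for each site $v$, namely

$$
F_v=\{(v,\alpha,\beta):\alpha,\beta=\pm1\}\quad(v<k),\qquad F_k=\{(k,\alpha):\alpha=\pm1\}.
$$

Its edges are as follows.

- Every cell is a clique.
- For $v\le k-2$, join $(v,\alpha,\beta)$ to $(v+1,\alpha,\beta)$. Join $(k-1,\alpha,\beta)$ to $(k,\alpha)$.
- For each link $vv'$, join $(v,\alpha,\beta)$ to $(v',\alpha',\beta')$ when $(H_b)_{vv'}=2\alpha\alpha'$.

All nodes in a cell have the same degree, which lies between $3$ and $7$ and does not depend on $b$. It equals $3+2+2=7$ in layers $2,\dots,p$, and there are only $4r^3$ other sites.

For each cell of degree $7-j$, add $j$ new *connector* nodes, each adjacent to the whole cell. This adds $\kappa$ nodes per module, with $4\le\kappa\le16r^3$. Join each connector in module $b$ to its copies in modules $b\pm1$ and $b+N/2$. If it is attached to $F_k$, also join it to its copies in modules $b\pm2$.

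The resulting graph is simple, connected and $7$-regular. Its number of nodes is $n'=N(4k-2+\kappa)$. This lies between $4Nk$ and $5Nk$, and hence between $n/2$ and $n$.

*Invariant subspaces.* Here $\mathbf L=7\mathbf I-\mathbf A$. We split $\mathbb R^{n'}$ orthogonally into three kinds of subspace.

First, in module $b$ let $\phi_v$ equal $\alpha/\sqrt{|F_v|}$ on $F_v$ and zero elsewhere. Let $V_b$ be the span of these $k$ orthonormal vectors. Each $\phi_v$ sums to zero on its cell. So the clique contributes $-\phi_v$ to $\mathbf A\phi_v$, and the connectors receive zero. The spine and the links contribute $\sum_{v'}(H_b)_{v'v}\phi_{v'}$, where the weight $\sqrt2$ arises from the unequal sizes of the last two cells. Thus $\mathbf L$ acts on $V_b$ as $8I-H_b$.

Second, consider the functions $\beta$ and $\alpha\beta$ on the cells $F_v$ with $v<k$. Their contributions through links, to connectors and to $F_k$ cancel on summing over $\beta$. On their span, $\mathbf L$ acts as copies of $8I$ minus the adjacency matrix of a path on $k-1$ vertices. These eigenvalues have algebraic degree less than $k$, so by Lemma 2 none of them occurs on any $V_b$.

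Third, the remaining subspace $Y$ consists of the functions that are constant on every cell. It is invariant because $\mathbf L$ is symmetric. In the basis of indicators of cells and connectors, $\mathbf L|_Y$ is an integer matrix. Its diagonal entries are $4$ for the large cells, $6$ for the small cells and $7$ for the connectors. Hence, for large $r$,

$$
\operatorname{tr}\mathbf L|_Y=N(4k+2+7\kappa)\le6Nk .
$$

*Isolating the modules.* Call $b$ *good* if $\mathbf L|_{V_b}$ and $\mathbf L|_Y$ have no common eigenvalue. If $b$ is not good, the irreducible characteristic polynomial of $8I-H_b$ divides that of $\mathbf L|_Y$. These divisors are distinct, and the roots of each sum to $8k$. All eigenvalues of $\mathbf L$ are nonnegative, so there are at most $6Nk/(8k)$ such divisors. The number $J$ of good modules therefore satisfies $J\ge N/4$.

By Lemma 2, different spaces $V_b$ share no eigenvalue. So for good $b$, the eigenvalues of $\mathbf L$ on $V_b$ do not occur on $V_b^\perp$. If $g_b$ is the indicator function of these eigenvalues, then

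$$
g_b(\mathbf L)=\sum_{v=1}^k\phi_v\phi_v^\top,\tag{4.3}
$$

the orthogonal projector onto $V_b$. Each summand is supported on a clique, so $g_b(\mathbf L)\in\mathcal S_1$. These projectors are linearly independent, and therefore $s_1\ge J\ge c\,n\log\log n/\log n$. ∎

**Proof of Theorem 3**

By symmetrization and contraction, an empirical risk minimizer has expected excess risk at most $2\mathcal R_m(\mathcal G)$. Thus $\mathcal M_m\le2\mathcal R_m$. Theorems 1 and 2(a), with $q_K\le(\Delta+1)^K$, give both upper bounds. For graphs too small for Theorem 2(a), use that $s_K$ is at most the number of nodes. It remains to bound $\mathcal M_m$ from below on the graph just constructed.

Give each cell node the scalar feature $x=\alpha$, and each connector the feature $0$. Index the good modules by $1,\dots,J$. For $\theta\in\{0,1\}^J$, take the filter $M=\sum_b\theta_bg_b(\mathbf L)$, which has norm at most one, and one hidden unit with both weights equal to one. By (4.3), on the cells of a module with $\theta_b=1$,

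$$
Mx=\alpha,\qquad\sigma(Mx)=\frac{1+\alpha}2,\qquad M\sigma(Mx)=\frac\alpha2 .
$$

Let $\Omega_b$ be the set of $2k-1$ nodes of module $b$ with $\alpha=1$. The output $f^\theta\in\mathcal F$ equals $\theta_b/2$ on each $\Omega_b$ and vanishes elsewhere. Each $\Omega_b$ has probability $\tau=(2k-1)/n'$, and $1/20\le J\tau\le1$.

We finish with Assouad's method (see Tsybakov, 2009). Put $\eta=\frac13\min\{1,\sqrt{J/m}\}$. Under $\mathbb P_\theta$, a label on $\Omega_b$ equals $\theta_b/2$ with probability $(1+\eta)/2$, and equals $(1-\theta_b)/2$ otherwise. All other labels are zero. Clipping an estimator to $[0,1/2]$ cannot increase its risk, and after clipping,

$$
\mathcal E(\hat f)-\mathcal E(f^\theta)\ge\frac\eta{n'}\sum_b\sum_{i\in\Omega_b}\big|\hat f_i-\theta_b/2\big| .
$$

If two values of $\theta$ differ only in coordinate $b$, the Kullback–Leibler divergence between their sample laws is

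$$
m\tau\eta\log\frac{1+\eta}{1-\eta}\le3m\tau\eta^2\le\frac13 .
$$

By Pinsker's inequality, the total variation distance is less than $1/2$. For $i\in\Omega_b$, the average of $\mathbb E|\hat f_i-\theta_b/2|$ over these two values is therefore at least $1/8$. Averaging over $\theta$ gives

$$
\mathcal M_m\ge\frac{\eta J\tau}8\ge\frac1{480}\min\{1,\sqrt{J/m}\}.
$$

Since $J\ge c\,n\log\log n/\log n$, the proof is complete. ∎

## 5 Specific Examples

The graphs of Theorem 2(b) are exceptional. We now look at three other families.

**Vertex-transitive graphs.** Every support $U_\lambda$ is nonempty and invariant under automorphisms, so it equals $\mathcal V$. Lemma 1 gives $s_K\le q_K$. Hence $\mathcal R_m\le C\Gamma q_K^{3/2}/\sqrt m$, with no dependence on $n$.

**Random regular and Erdős–Rényi graphs.** Suppose that $\mathcal G$ is connected, has minimum degree at least three, and has no node lying on two cycles of length at most four. We claim that $\mathcal S_1=\operatorname{span}\{\mathbf I,\mathbf L\}$.

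Let $M\in\mathcal S_1$. If a path $u,v,u'$ lies on no cycle of length at most four, the $(u,u')$ entry of $M\mathbf L=\mathbf LM$ reads $M_{uv}=M_{vu'}$. At most one pair of edges at $v$ is excluded. Since $v$ meets at least three edges, all of them carry the same value. By connectivity, all edges of $\mathcal G$ carry one value $a$. Then $M+a\mathbf L$ is diagonal and commutes with $\mathbf L$, so it is a multiple of $\mathbf I$.

The hypotheses hold with probability tending to one for random regular graphs of fixed degree at least three. They also hold for Erdős–Rényi graphs with edge probability $a_0\log n/n$, for any fixed $a_0>1$ (Bollobás, 2001). On these two models, which are the ones discussed by Lv (2021), we have $s_1=2$. The bound $\mathcal R_m\le C\Gamma q_1/\sqrt m$ then holds even when the one-hop filter is learned.

**Weighted graphs.** Theorem 2(a) fails for real edge weights. Take a path on nodes $v_1,\dots,v_J$ and attach a triangle $v_bu_bu_b'$ at each node. Give the edge $u_bu_b'$ weight $\omega_b>0$, and all other edges weight one. The vector $\mathbf e_{u_b}-\mathbf e_{u_b'}$ has eigenvalue $1+2\omega_b$, and the rest of the spectrum does not depend on the $\omega_b$. For generic weights these $J$ eigenvalues are simple. Each of their projectors is supported on one edge and its endpoints, so $s_1\ge n/3$.

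## 6 Conclusions and Future Work

On bounded-degree graphs, a filter that is both spectral and local has $\Theta(n\log\log n/\log n)$ degrees of freedom in the worst case. The same quantity is the worst-case label complexity of a one-hidden-layer GCN that learns its filter. On the usual sparse random graphs, the only one-hop spectral filters are affine in the Laplacian.

Our rates are sharp in $n$ and $m$, but we have not determined the optimal dependence on the degree. The construction uses degree seven, which leaves maximum degrees three to six open. It would also be useful to know whether the logarithm in Theorem 1 is necessary on some graphs, and what happens when the filter is only approximately local.
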